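# EXISTENCE OF NEARLY FEASIBLE STATIONARY POINTS IN RANDOM OUTER APPROXIMATIONS TO NONCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a feasible semi-infinite program in $n$ variables, with continuously differentiable data and a bounded level set. Replace its functional constraint by $N\ge 4(n+1)^3/(\varepsilon\beta)$ independent samples. We prove that, with probability at least $1-\beta$, the sampled problem has an F. John point whose violation probability is at most $\varepsilon$ and whose cost does not exceed the optimal value. If constraints may be dropped, $2(n+1)(n+\ln(1/\beta))/\varepsilon$ samples suffice and at most $n+1$ of them are kept. No convexity, Lipschitz constant or restriction on the distribution is used. These are existence results. We show that they fail for local minimizers, and that in general no rule based on the sample alone can select the point.

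## 1. Introduction

A design which must tolerate every operating condition $\omega$ in a set $\Omega$ can be sought by solving

$$\mathbf P:\quad \min\{f(z)\mid g^j(z)\le 0,\ j=1,\dots,p;\ \ \phi(z,\omega)\le 0,\ \omega\in\Omega\},\tag{1}$$

where $z\in\mathbb R^n$. An outer approximation $\mathbf P_B$ retains the constraints $\phi(z,\omega)\le0$ only for $\omega$ in a finite family $B$.

Mayne, Polak and Trahan [Ref. 1] made outer approximations practical for nonconvex problems by requiring only approximate stationarity, in the sense of F. John [Ref. 2]. They proposed Monte Carlo search for sets $\Omega$ which cannot be searched otherwise, and they ended by observing that theory did not predict how many constraints would have to be carried. These three points suggest the following question. How many constraints must be drawn at random before an outer approximation has a stationary point which is nearly feasible for $\mathbf P$?

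Let $\Omega_N=(\omega_1,\dots,\omega_N)$ be drawn independently from a probability measure $\pi$ on $\Omega$. We measure infeasibility by

$$V(z)\triangleq\pi\{\omega\mid\phi(z,\omega)>0\}.$$

For convex problems the answer is known. If the sampled problems have unique solutions $z_N$, then Calafiore and Campi [Ref. 3] and Campi and Garatti [Ref. 4], respectively, give

$$\operatorname{Prob}\{V(z_N)>\varepsilon\}\le\frac{n}{\varepsilon(N+1)},\tag{2}$$

$$\operatorname{Prob}\{V(z_N)>\varepsilon\}\le\sum_{i=0}^{n-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.\tag{3}$$

These bounds, on which the scenario approach to design rests, depend on the problem only through $n$.

For nonconvex problems, the available a priori bounds need further information: a Vapnik–Chervonenkis dimension [Ref. 5], a Lipschitz constant and a feasibility margin [Ref. 6], or a decomposition into convex problems [Ref. 7]. The general theory of [Refs. 8, 9] needs none of this, but it is a posteriori. It counts the samples needed to reproduce the computed solution, and that number can be as large as $N$ (see the discussion in [Ref. 10]). Exact laws outside the convex case are obtained in [Ref. 11] under structural hypotheses on the decision rule. We know of no earlier bound for general smooth problems in terms of $n$ alone.

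In this paper we prove two such bounds. Suppose that the data are continuously differentiable in $z$, that $z^*$ is feasible, and that $\{z\mid f(z)\le f(z^*),\ g^j(z)\le0,\ j=1,\dots,p\}$ is bounded. The point $z^*$ may be a global minimizer of $\mathbf P$. Call a family $B$ *adequate* if $\mathbf P_B$ has an F. John point $z$ with $f(z)\le f(z^*)$ and $V(z)\le\varepsilon$. Then

$$\operatorname{Prob}\{\Omega_N\text{ is not adequate}\}\le\frac{4(n+1)^3}{\varepsilon N}.\tag{4}$$

When constraints may be dropped, the bound decreases exponentially in $N$. With $\alpha=\varepsilon/(n+1)$,

$$\operatorname{Prob}\{\text{no }B\subset\Omega_N\text{ with }|B|\le n+1\text{ is adequate}\}\le\sum_{i=0}^{n}\binom Ni\alpha^i(1-\alpha)^{N-i}.\tag{5}$$

The form of these statements matters. Appendix B shows, already for $n=2$, that no bound in terms of $n$ holds for local minimizers, and that none holds for an F. John point chosen from the sample without knowledge of $\pi$. Thus the part of the convex theory which survives is an existence theorem for the stationary points used in [Ref. 1].

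The proof has to overcome two obstacles.

(i) Each F. John point is supported by at most $n+1$ constraints, but a given support may carry arbitrarily many such points. The symmetry argument behind (2) therefore shows only that a fresh constraint is probably satisfied by *some* F. John point, which may depend on that constraint. We need one point which satisfies most constraints. We obtain it from the homology of the regions in which constraints are violated.

(ii) Adequacy can be lost by adding a constraint as well as by removing one, so that (5) does not contain (4). We pass from (5) to (4) by applying (5) to additional samples and counting the constraints whose removal destroys adequacy.

Several tools are borrowed. The homological condition in Lemma 2.1 is of the kind used in topological Helly theorems [Ref. 12], although we assume nothing about the topology of the feasible sets. The deformation in its proof follows Morse theory for nonlinear programs [Ref. 13]. Lemma 2.2 uses averaged cones, as in [Ref. 14], and is a form of a known minimum degree criterion [Ref. 15]. The count in Lemma 2.3 is Kalai's exterior algebra method [Ref. 16]. We prove all three lemmas in the form needed.

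## 2. The Sample Bounds

We use the following hypotheses, with $n\ge1$ and $p\ge0$.

**Assumption 2.1:** The functions $f$, $g^j$ and $\phi(\cdot,\omega)$ are continuously differentiable on $\mathbb R^n$. For each $z$, the function $\phi(z,\cdot)$ is measurable on the probability space $(\Omega,\pi)$. □

**Assumption 2.2:** There is a point $z^*$ with $g^j(z^*)\le0$, $j=1,\dots,p$, and $V(z^*)=0$, such that

$$X\triangleq\{z\mid f(z)\le f(z^*);\ g^j(z)\le0,\ j=1,\dots,p\}$$

is bounded, and hence compact. □

Finite families $B$ in $\Omega$ may be empty and may contain repetitions. A point $z$ is an *F. John point* of $\mathbf P_B$ if it is feasible for $\mathbf P_B$ and

$$0\in\operatorname{co}\Big(\{\nabla f(z)\}\cup\{\nabla g^j(z)\mid g^j(z)=0\}\cup\{\nabla_z\phi(z,\omega)\mid\omega\in B,\ \phi(z,\omega)=0\}\Big).\tag{6}$$

If the active constraint gradients are positively linearly independent, as is assumed in Appendix A of [Ref. 1], such a point is a Kuhn–Tucker point.

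Fix $\varepsilon\in(0,1)$ and put $\alpha\triangleq\varepsilon/(n+1)$. As above, $B$ is *adequate* if $\mathbf P_B$ has an F. John point $z\in X$ with $V(z)\le\varepsilon$.

**Proposition 2.1:** Every adequate family $B$ has a subfamily $B_0$, with $|B_0|\le n+1$, such that every $B'$ with $B_0\subset B'\subset B$ is adequate.

**Proof:** Let $z$ be a point which makes $B$ adequate. By Carathéodory's theorem, at most $n+1$ gradients are needed in (6). Let $B_0$ consist of the members of $B$ which occur among them. Then $z$ is an F. John point of each $\mathbf P_{B'}$. □

In the next three lemmas, Assumptions 2.1 and 2.2 hold, $\Omega=\{1,\dots,M\}$, and $\pi$ is uniform.

A *complex* is a collection $K$ of subsets of $\Omega$ which is closed under taking subsets. In particular, a nonempty complex contains $\emptyset$. For $R\subset\Omega$ and $\sigma\in K$, define

$$K[R]\triangleq\{\tau\in K\mid\tau\subset R\},\qquad \Gamma_K(\sigma)\triangleq\{i\in\Omega\mid\sigma\cup\{i\}\notin K\}.$$

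Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. Write $e_\sigma$ for the exterior product of the $e_i$, $i\in\sigma$, in increasing order, with $e_\emptyset=1$. Let $C_s(K)$ be the span of the $e_\sigma$ with $\sigma\in K$ and $|\sigma|=s$. The usual boundary operator $\delta:C_s(K)\to C_{s-1}(K)$ is determined by $\delta 1=0$ and

$$\delta(e_i\wedge x)+e_i\wedge\delta x=x.\tag{7}$$

We call $K$ *$n$-exact* if every cycle in $C_s(K)$ is a boundary, for $s=0,1,\dots,n$.

The first lemma contains all the geometry. Its proof is given in Appendix A.

**Lemma 2.1:** Let $K$ be a nonempty complex such that $K[R]$ is $n$-exact whenever $|R|>\varepsilon M$. Then some member of $K$ is adequate. □

**Lemma 2.2:** Let $K$ be a nonempty complex such that $|\Gamma_K(\sigma)|\le\alpha M$ for every $\sigma\in K$ with $|\sigma|\le n$. Then $K[R]$ is $n$-exact whenever $|R|>\varepsilon M$.

**Proof:** For $i\in R$ and $\sigma\in K[R]$, put $\kappa_ie_\sigma=e_i\wedge e_\sigma$ if $i\notin\Gamma_K(\sigma)$, and $\kappa_ie_\sigma=0$ otherwise. Let $\kappa$ be the average of the linear maps $\kappa_i$, $i\in R$.

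Take $\sigma\in K[R]$ with $|\sigma|\le n$. If $i\notin\Gamma_K(\sigma)$, then (7) gives $(\delta\kappa_i+\kappa_i\delta)e_\sigma=e_\sigma$. If $i\in\Gamma_K(\sigma)$, this expression equals $\kappa_i\delta e_\sigma$, whose $\ell_1$ norm in the basis $\{e_\tau\}$ is at most $n$. Hence

$$\|(\delta\kappa+\kappa\delta)e_\sigma-e_\sigma\|_1\le\frac{(n+1)\alpha M}{|R|}<1.$$

Therefore $\delta\kappa+\kappa\delta$ is injective on $C_s(K[R])$ for $s\le n$. It maps each cycle $x$ to the boundary $\delta\kappa x$. The space of boundaries thus has dimension at least that of the space of cycles, and the two spaces coincide. □

**Lemma 2.3:** Let $m=\lfloor\alpha M\rfloor+1$ and $N\le M$. The number of $N$-element subsets of $\Omega$ which have no adequate subset is at most

$$\sum_{i=0}^n\binom mi\binom{M-m}{N-i}.\tag{8}$$

**Proof:** Let $K_0$ be the complex of all sets which have no adequate subset. By Lemmas 2.1 and 2.2, every nonempty complex $K_t\subset K_0$ has a member $B_t$ such that

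$$|B_t|\le n,\qquad |R_t|\ge m,\qquad\text{where }R_t\triangleq\Gamma_{K_t}(B_t).$$

Obtain the complex $K_{t+1}$ from $K_t$ by deleting all sets which contain $B_t$. Starting at $t=0$, this process reaches the empty collection in finitely many steps.

Choose a subspace $A\subset\mathbb R^M$ of dimension $M-m$ which is complementary to every $m$-dimensional coordinate subspace. A generic subspace has this property.

Let $T\in K_0$ have $N$ elements, and let $t$ be the index for which $T\in K_t\setminus K_{t+1}$. Then $B_t\subset T$ and $T\cap R_t=\emptyset$. For each $i\in T\setminus B_t$, choose $a_i\in A$ such that $a_i-e_i\in\operatorname{span}\{e_r\mid r\in R_t\}$, and put

$$w_T\triangleq e_{B_t}\wedge\bigwedge_{i\in T\setminus B_t}a_i .$$

On expanding this product we obtain $\pm e_T$, together with multiples of elements $e_{T'}$ for which $T'\supset B_t\cup\{r\}$ for some $r\in R_t$. None of these sets $T'$ belongs to $K_t$.

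It follows that the $w_T$ are linearly independent. Indeed, in a nontrivial linear combination, choose a term $w_T$ whose index $t$ is largest. This $T$ belongs to $K_{t'}$ for every $t'\le t$, so $e_T$ occurs in no other term.

Finally, each $w_T$ is a product of $N$ vectors, at most $n$ of which lie outside $A$. By extending a basis of $A$ to a basis of $\mathbb R^M$, we see that such products span a space of dimension (8). □

We can now establish the two bounds for an arbitrary probability space $(\Omega,\pi)$.

**Theorem 2.1:** Suppose that Assumptions 2.1 and 2.2 hold. Then (5) holds for every $\varepsilon\in(0,1)$ and $N\ge1$. In particular, if $\beta\in(0,1)$ and

$$N\ge\frac{2(n+1)}{\varepsilon}\Big(n+\ln\frac1\beta\Big),\tag{9}$$

then, with probability at least $1-\beta$, there is a $B\subset\Omega_N$ with $|B|\le n+1$ such that $\mathbf P_B$ has an F. John point $z$ with $f(z)\le f(z^*)$ and $V(z)\le\varepsilon$.

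**Proof:** By Proposition 2.1, the restriction on $|B|$ may be ignored.

*Case 1: $\pi$ has finite support and rational weights.* By duplicating constraints, we can represent $\pi$ as the uniform measure on $M$ indices, with $M$ arbitrarily large. This changes neither $V$ nor the probability in (5).

The sample repeats an index with probability at most $N^2/M$. Conditionally on there being no repetition, it is a uniformly distributed $N$-element subset. By Lemma 2.3, the probability in (5) is therefore at most

$$\frac{N^2}{M}+\binom MN^{-1}\sum_{i=0}^n\binom mi\binom{M-m}{N-i}.$$

As $M\to\infty$ we have $m/M\to\alpha$, and (5) follows.

*Case 2: $\pi$ is arbitrary.* Let $\mathcal F$ be the space of continuously differentiable functions $h$ on $\mathbb R^n$ with $h(z^*)\le0$. Give it the topology of uniform convergence of functions and gradients on compact sets. This space is separable and completely metrizable.

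After a null set is removed, $\omega\mapsto\phi(\cdot,\omega)$ maps $\Omega$ into $\mathcal F$. The map is measurable, since the defining seminorms can be computed from countably many function values. We may thus take $\Omega=\mathcal F$ and $\phi(z,h)=h(z)$.

Choose finitely supported probability measures $\pi_k$ on $\mathcal F$, with rational weights, which converge weakly to $\pi$. Let $V_k$ be their violation probabilities. Skorokhod's representation theorem [Ref. 17] provides random functions $h^k$ and $h$, with laws $\pi_k$ and $\pi$, such that $h^k\to h$ almost surely. By Fatou's lemma, along any subsequence,

$$z_k\to z\quad\Longrightarrow\quad V(z)\le\liminf V_k(z_k).\tag{10}$$

Take $N$ independent copies of this coupling. Let $G_k$ be the event that $(h^k_1,\dots,h^k_N)$ has a subfamily which is adequate for $\pi_k$. Define $G$ in the same way for $(h_1,\dots,h_N)$ and $\pi$.

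Suppose that all $N$ sequences converge and that infinitely many $G_k$ occur. Along a subsequence, the adequate subfamilies use the same indices, their F. John points converge to some $z\in X$, and the convex multipliers in (6) converge. Feasibility, complementary slackness and the multiplier equation all pass to the limit. Hence $z$ is an F. John point for the limiting subfamily, and $V(z)\le\varepsilon$ by (10). Thus $G$ occurs.

The same compactness argument, with $\pi$ fixed, shows that the adequate families of any given length form a closed set. All the events considered are therefore measurable, and

$$\operatorname{Prob}(G)\ge\operatorname{Prob}(\limsup G_k)\ge\limsup\operatorname{Prob}(G_k).$$

Case 1 now gives (5).

To obtain (9), multiply the $i$th term on the right side of (5) by $2^{n-i}\ge1$ and use the binomial theorem. The sum is at most $2^n(1-\alpha/2)^N\le e^{n-\alpha N/2}$. □

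The theorem extends to reference designs which are not themselves feasible, such as solutions of chance constrained problems.

**Corollary 2.1:** If the requirement $V(z^*)=0$ is removed from Assumption 2.2, then Theorem 2.1 remains true with $V(z)\le\varepsilon$ replaced by $V(z)\le V(z^*)+\varepsilon$.

**Proof:** Replace $\phi(\cdot,\omega)$ by the constant $-1$ whenever $\phi(z^*,\omega)>0$, and apply Theorem 2.1. The modified constraints are never active and can be omitted from $B$. Restoring the original functions increases the violation probability by at most $V(z^*)$. □

We now turn to the sampled problem with no constraints dropped.

**Theorem 2.2:** Suppose that Assumptions 2.1 and 2.2 hold, and let $\varepsilon\in(0,1)$ and $N\ge1$. Then, with probability at least

$$1-\frac{4(n+1)^3}{\varepsilon N},$$

the problem $\mathbf P_{\Omega_N}$ has an F. John point $z$ with $f(z)\le f(z^*)$ and $V(z)\le\varepsilon$.

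**Proof:** We may assume that $4(n+1)^3<\varepsilon N$. Put $\ell=\lceil(n+1)^2/\varepsilon\rceil$ and draw $\ell$ further independent samples. Identify sets of indices with the corresponding families of samples, and write

$$T=\{1,\dots,N\},\qquad T'=\{N+1,\dots,N+\ell\}.$$

Let $b$ be the probability that $T$ is not adequate.

Condition on the first $N$ samples, and append their constraints to the list of the $g^j$. Almost surely, Assumption 2.2 continues to hold with the same $z^*$. Apply Theorem 2.1 to this enlarged problem and to the $\ell$ new samples. Since $\ell\alpha\ge n+1$, a binomial variable with parameters $(\ell,\alpha)$ is at least $n+1$ with probability at least $1/2$ [Ref. 18]. Hence, with conditional probability at least $1/2$, the family $T\cup\tau$ is adequate for some $\tau\subset T'$ with $|\tau|\le n+1$.

Call a member of an adequate family *essential* if its removal leaves a family which is not adequate. By Proposition 2.1, an adequate family has at most $n+1$ essential members.

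Suppose that $T$ is not adequate and that a set $\tau$ as above exists. Choose $\tau$ minimal under inclusion. Then $\tau$ is nonempty, and all its members are essential in $T\cup\tau$. Such a $\tau$ therefore exists with probability at least $b/2$.

On the other hand, fix $\tau\subset T'$ with $|\tau|=j$. The $N+j$ samples in $T\cup\tau$ are exchangeable. Consequently,

$$\operatorname{Prob}\{T\cup\tau\text{ is adequate and every member of }\tau\text{ is essential}\}\le\binom{n+1}{j}\Big/\binom{N+j}{j}.$$

Summing over $\tau$, and using $\binom\ell j\big/\binom{N+j}j\le(\ell/N)^j$, we obtain

$$\frac b2\le\sum_{j=1}^{n+1}\binom{n+1}{j}\Big(\frac\ell N\Big)^j\le e^x-1,\qquad x\triangleq\frac{(n+1)\ell}{N}.$$

Since $(n+1)^2/\varepsilon\ge4$, we have $\ell\le\frac54(n+1)^2/\varepsilon$. Thus $x\le 5(n+1)^3/(4\varepsilon N)<1/2$, and so $e^x-1\le3x/2$. We conclude that $b\le3x\le4(n+1)^3/(\varepsilon N)$. □

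## Appendix A

We prove Lemma 2.1 by constructing a homology group which is nonzero because $z^*$ is feasible. We then show that this group must vanish if no member of $K$ is adequate. We use singular homology with real coefficients. The facts needed are homotopy invariance, exact sequences, excision, and the theorem that homology can be computed from simplices subordinate to an open cover [Ref. 19, Section 2.1].

### AI. Definitions and Preliminary Facts

Let $K$ satisfy the hypothesis of Lemma 2.1. For $R\subset\Omega$, define the open set

$$O_R\triangleq\{z\mid\phi(z,i)>0\text{ for all }i\in R\},\qquad O_\emptyset=\mathbb R^n,$$

and put

$$D\triangleq\{z\mid V(z)>\varepsilon\}=\bigcup_{|R|>\varepsilon M}O_R .$$

Write $S_*(U)$ for the singular chains of an open set $U$, with boundary $\partial$. Define a chain complex by

$$E_q(U)\triangleq\bigoplus_{\sigma\in K}e_\sigma\otimes S_{q-|\sigma|}(U\cap O_\sigma),\qquad d(e_\sigma\otimes s)=\delta e_\sigma\otimes s+(-1)^{|\sigma|}e_\sigma\otimes\partial s.\tag{A1}$$

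This is well defined because $O_\sigma\subset O_\tau$ when $\tau\subset\sigma$. Denote its homology by $\mathcal H_q(U)$. For open $U'\subset U$, denote the homology of $E(U)/E(U')$ by $\mathcal H_q(U,U')$. These groups have the usual exact sequences for pairs and triples.

**Proposition A1:**

(i) Suppose that an inclusion of open pairs induces isomorphisms in singular homology after intersection with each $O_\sigma$, $\sigma\in K$. Then it induces isomorphisms in $\mathcal H$. In particular, excision holds for $\mathcal H$.

(ii) If $U'\subset U\subset D$ are open, then $\mathcal H_q(U,U')=0$ for $q\le n$.

(iii) $\mathcal H_n(\mathbb R^n,\mathbb R^n\setminus X)\ne0$.

**Proof:** (i) Filter (A1) by $|\sigma|$. The filtration is finite, and its successive quotients are direct sums of shifted singular chain complexes of the intersections with the $O_\sigma$. The assertion follows by repeated use of the five lemma.

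(ii) By the exact sequence of a pair, it suffices to treat $U'=\emptyset$. Restrict (A1) to singular simplices whose images lie in some $O_R$ with $|R|>\varepsilon M$. These sets cover $U$, so the restriction does not change the homology of any $U\cap O_\sigma$. By the argument in (i), it does not change $\mathcal H(U)$.

Now filter the restricted complex by the dimension of the singular simplex. For a simplex $s$, let $R_s$ be the set of indices $i$ such that its image lies in $O_{\{i\}}$. Then $|R_s|>\varepsilon M$. In the quotients of the filtration, the terms containing $s$ form a copy of $C_*(K[R_s])$, shifted upward by $\dim s$. By hypothesis, this copy has no homology in degrees $q\le n$. Induction along the filtration gives $\mathcal H_q(U)=0$ for $q\le n$.

(iii) Consider the maps

$$S_*(\mathbb R^n,\mathbb R^n\setminus X)\longrightarrow E(\mathbb R^n)/E(\mathbb R^n\setminus X)\longrightarrow S_*(\mathbb R^n,\mathbb R^n\setminus\{z^*\}).$$

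The first sends $s$ to $e_\emptyset\otimes s$. The second discards all terms with $\sigma\ne\emptyset$. It is well defined because $z^*\in X$, and it is a chain map because no $O_{\{i\}}$ contains $z^*$.

The composite is the natural map. It is nonzero in homology of degree $n$: for a closed ball $Q$ containing $X$, the isomorphism

$$H_n(\mathbb R^n,\mathbb R^n\setminus Q)\to H_n(\mathbb R^n,\mathbb R^n\setminus\{z^*\})\cong\mathbb R$$

factors through it. □

### AII. The Deformation

**Proof of Lemma 2.1:** Let $\Sigma$ be the set of points of $X$ which are F. John points of $\mathbf P_\sigma$ for some $\sigma\in K$. This set is compact. Suppose, contrary to the assertion, that no member of $K$ is adequate. Then $\Sigma\subset D$.

Choose a smooth function $\chi:\mathbb R^n\to[0,1]$, with compact support in $D$, which equals $1$ on an open set $W\supset\Sigma$. For $\eta>0$ and $c\le f(z^*)$, define

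$$Z_c\triangleq\{z\mid f(z)>c,\text{ or }g^j(z)>0\text{ for some }j\},$$

$$Z'_c\triangleq\{z\mid f(z)+\eta\chi(z)>c,\text{ or }g^j(z)>0\text{ for some }j\}.$$

These sets are open, and $Z_c\subset Z'_c\subset Z_{c-\eta}$. Since $Z'_c=Z_c\cup(Z'_c\cap D)$, excision and Proposition A1(ii) give

$$\mathcal H_n(Z'_c,Z_c)\cong\mathcal H_n(Z'_c\cap D,Z_c\cap D)=0.\tag{A2}$$

We next show that, for a sufficiently small $\eta$ independent of $c$,

$$\mathcal H_*(Z_{c-\eta},Z'_c)=0.\tag{A3}$$

By Proposition A1(i), each $\sigma\in K$ can be treated separately. Fix $\sigma$, and consider the compact set

$$X_\sigma\triangleq\{z\in X\setminus W\mid\phi(z,i)\ge0,\ i\in\sigma\}.$$

Let $\mathcal U$ consist of the functions $g^j$, $j=1,\dots,p$, and $\phi(\cdot,i)$, $i\in\sigma$.

For $z\in X_\sigma$, the set $\tau=\{i\in\sigma\mid\phi(z,i)=0\}$ belongs to $K$, and $z$ is feasible for $\mathbf P_\tau$. Since $z\notin\Sigma$, condition (6) fails for $B=\tau$. By separation, there is a vector $v_z$ such that

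$$\langle\nabla f(z),v_z\rangle>1,\qquad\langle\nabla u(z),v_z\rangle>1\quad\text{for all }u\in\mathcal U\text{ with }u(z)=0.$$

Choose an open neighborhood of $z$ on which these inequalities persist, and on which the remaining members of $\mathcal U$ have no zeros.

By compactness, there are finitely many points $z_k\in X_\sigma$ and smooth functions $\rho_k\ge0$, compactly supported in the corresponding neighborhoods, such that $\sum_k\rho_k\ge1$ on $X_\sigma$. The vector field $v=\sum_k\rho_kv_{z_k}$ is smooth and has compact support. It has the following properties.

(a) $\langle\nabla f,v\rangle\ge0$ everywhere, and $\langle\nabla f,v\rangle\ge1$ on $X_\sigma$.

(b) For $u\in\mathcal U$, we have $\langle\nabla u,v\rangle\ge0$ in a neighborhood of every zero of $u$.

(c) $\langle\nabla f+\eta\nabla\chi,v\rangle\ge0$ everywhere, provided that $\eta\|v_{z_k}\|\sup\|\nabla\chi\|\le1$ for all $k$.

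Since $K$ is finite, a single $\eta>0$ meets the proviso in (c) for all $\sigma$.

By (b), a forward trajectory of $v$ cannot leave $\{u>0\}$, for any $u\in\mathcal U$. Together with (a) and (c), this shows that the forward flow maps each of $O_\sigma\cap Z_{c-\eta}$ and $O_\sigma\cap Z'_c$ into itself.

We claim that at time $\eta$ the flow maps the first of these sets into the second. Otherwise, some trajectory $z(t)$ remains in $O_\sigma\cap(Z_{c-\eta}\setminus Z'_c)$ for $0\le t\le\eta$. Along it, all the $g^j$ are nonpositive, and

$$c-\eta<f\le f+\eta\chi\le c\le f(z^*).$$

Thus $\chi<1$ along the trajectory, which consequently lies in $X_\sigma$. By (a), $f(z(\eta))\ge f(z(0))+\eta>c$, a contradiction.

The identity map of the pair $(O_\sigma\cap Z_{c-\eta},\,O_\sigma\cap Z'_c)$ is therefore homotopic, through maps of pairs, to a map into the smaller set. The singular homology of this pair vanishes, which proves (A3).

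From (A2), (A3) and the exact sequence of a triple, we get $\mathcal H_n(Z_{c-\eta},Z_c)=0$. Hence

$$\mathcal H_n(\mathbb R^n,Z_c)\longrightarrow\mathcal H_n(\mathbb R^n,Z_{c-\eta})$$

is injective for every $c\le f(z^*)$.

Start with $c=f(z^*)$, for which $Z_c=\mathbb R^n\setminus X$, and decrease $c$ in steps of $\eta$. After finitely many steps $c<\min_Xf$, and then $Z_c=\mathbb R^n$. It follows that $\mathcal H_n(\mathbb R^n,\mathbb R^n\setminus X)=0$, contradicting Proposition A1(iii). □

## Appendix B

We now construct problems in two variables which show the limits of Theorems 2.1 and 2.2. Each has a linear cost, a finite set $\Omega$, and positively linearly independent active constraint gradients.

Fix an integer $d\ge1$. For each word $u$ in the signs $-,+$, of length $|u|\le d$, choose a nondegenerate closed interval $I_u$. Let $I_\emptyset=[-1,1]$. Let $I_{u-}$ and $I_{u+}$ be disjoint and lie in the interior of $I_u$, with $I_{u-}$ on the left.

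Choose a continuously differentiable function $h_0:\mathbb R\to[-1,\infty)$ which equals $d-|u|$ at the endpoints of each $I_u$ and is smaller in its interior. We require its only critical points in $[-1,1]$ to be the following:

- one strict local minimizer $w_u$ in each $I_u$ with $|u|=d$;
- one strict local maximizer $t_u$ between $I_{u-}$ and $I_{u+}$, for each $|u|<d$.

For $|u|<d$, we construct a ramp which covers $I_{u-}$ and descends toward $I_{u+}$. Choose $x_1$ strictly between the left endpoints of $I_u$ and $I_{u-}$, with $h_0(x_1)>h_0(t_u)$. Choose $x_2$ strictly between $t_u$ and $I_{u+}$. Then $h_0'$ is negative at both points, and $h_0(x_1)>h_0(x)$ for $x\in(x_1,x_2]$. Hence there is a continuously differentiable $r_{u,+}$ which equals $h_0$ outside $(x_1,x_2)$, and which satisfies $r_{u,+}>h_0$ and $r'_{u,+}<0$ inside. Define $r_{u,-}$ by exchanging left and right.

For $a\in\{-1,0,1\}^d$, let $h_a$ be the maximum of $h_0$ and all the ramps $r_{u,s}$ with $s=a_{|u|+1}\ne0$. The intervals on which these ramps exceed $h_0$ are either nested or have disjoint closures. On its own interval, a ramp takes values in $(d-|u|-1,\,d-|u|)$, so it lies above every ramp nested within it. Consequently, $h_a$ is continuously differentiable.

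Consider the problem

$$\min\{y\mid -1\le x\le1,\ -2\le y\le d+1;\ \ h_a(x)-y\le0,\ a\in\{-1,0,1\}^d\}.\tag{B1}$$

It satisfies Assumptions 2.1 and 2.2 for every distribution of $a$.

Call a family $B$ of vectors *compatible* if no two of them have opposite signs in any coordinate. If $B$ is nonempty and compatible, then $\max_{a\in B}h_a=h_{\bar a}$, where $\bar a$ collects their nonzero entries. An active function $h_a$ touches $h_{\bar a}$ from below, and so has the same derivative there. Also, $h'_{\bar a}(-1)<0<h'_{\bar a}(1)$. Condition (6) thus forces $y=h_{\bar a}(x)$ and $h'_{\bar a}(x)=0$. Every F. John point of $\mathbf P_B$ is therefore of one of two kinds.

- A *well* $(w_u,h_0(w_u))$. It violates the constraint $a$ exactly when $a_j=-u_j$ for some $j$.
- A *peak* $(t_u,h_0(t_u))$. It violates the constraint $a$ exactly when $a_j=-u_j$ for some $j\le|u|$, or $a_{|u|+1}\ne0$.

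Of these, only wells can be local minimizers. For $B=\emptyset$, all F. John points have $y=-2$ and $V=1$.

**Proposition B1:** Let $N\ge1$ and $\beta\in(0,1)$. For all sufficiently large $d$, problem (B1) has the following properties.

(i) There is a distribution for which, with probability at least $1-\beta$, every local minimizer $z$ of every $\mathbf P_B$, $B\subset\Omega_N$, has $V(z)\ge1/2$.

(ii) Consider any rule, possibly randomized, which is given the problem functions and $\Omega_N$ but not $\pi$, and which returns an F. John point $z$ of some $\mathbf P_B$, $B\subset\Omega_N$. There is a distribution for which $V(z)\ge1/2$ with probability at least $1-\beta$.

**Proof:** (i) Let $a$ be uniform on the $2d$ signed coordinate vectors. The sample fails to be compatible with probability at most $\binom N2/(2d)$, and every well has $V=1/2$.

(ii) Choose $s$ uniformly from $\{-1,1\}^d$. Under $\pi_s$, let the coordinates $a_j$ be independent, each equal to $s_j$ or $0$ with probability $1/2$. Every sample is then compatible. All peaks, and all wells except the one indexed by $s$, have $V\ge1/2$.

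To return a point with $V<1/2$, the rule must therefore identify $s$. Each coordinate is zero in all $N$ samples with probability $2^{-N}$, independently of the others, and in that case the sample carries no information about its sign. The probability of identifying $s$ is thus at most $(1-2^{-N-1})^d$, which is below $\beta$ for large $d$. Since this is an average over $s$, the same bound holds for some fixed $s$. □

The same example shows that the convex bound (3) cannot replace the right side of (5). Take $d=3$ and $N=n=2$. Give each of the two signed coordinate vectors in positions $1,2,3$ the probability $\frac14,\frac18,\frac18$, respectively. All wells and peaks then have $V\ge1/2$. For $\varepsilon=0.45$, an adequate subfamily can exist only if the two samples are incompatible, which has probability $3/16$. The bound (3) would require a probability of at least $\varepsilon^2>3/16$.

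Finally, a standard convex example shows that the order $1/\varepsilon$ cannot be improved. Minimize $\sum_iz^i$ over $[0,1]^n$ subject to $z^i\ge\xi$, where $\omega=(i,\xi)$ is uniform on $\{1,\dots,n\}\times(0,1)$. The only F. John point of $\mathbf P_B$ is its minimizer. If $V(z)\le\varepsilon<1/2$, then at least $n/2$ coordinates must have received a sample with $\xi\ge1-2\varepsilon$. By Markov's inequality, this has probability at most $4\varepsilon N/n$. Hence $N\ge n/(8\varepsilon)$ is necessary for confidence $1/2$, with or without dropping.

## Conclusion

For a feasible smooth problem with a bounded level set, the number of random constraints needed for a nearly feasible stationary point to appear is bounded in terms of the dimension, the violation level and the confidence alone. Without convexity, however, the sample need not reveal which stationary point this is, and the point need not be a local minimizer. Our theorems therefore give no guarantee for the output of a particular local solver, nor for the dropping test of [Ref. 1].

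Two quantitative questions remain open. At fixed confidence, the necessary number of samples is at least of order $n/\varepsilon$, while our upper bounds are of order $n^2/\varepsilon$ with dropping and $n^3/\varepsilon$ without it. We also do not know whether the logarithmic dependence on $1/\beta$ in (9) can be attained when no constraints are dropped.
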